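# Tight Algebraic Round Bounds for Reducing Generalized Circulations to Minimum-Cost Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized circulation problem, every arc multiplies the flow that crosses it by a gain factor. Goldberg, Plotkin and Tardos solved the problem by a sequence of minimum-cost flow computations. We determine how short such a sequence can be in an algebraic model. In one round, an algorithm forms $S$ rational functions of the input, of degree at most $S$ in the capacities and in a target value. It passes these numbers and their logarithms to any number of minimum-cost flow computations, or of linear programs with constant matrices.

Consider strongly connected networks with $n$ nodes and $m\ge 6n$ arcs, parallel arcs allowed, whose flow-generating cycles all pass through the source. For $S\ge(2m)^4$, we show that $\Theta(1+n\log(m/n)/\log S)$ rounds are necessary and sufficient to compare the optimal value exactly with the target. This is $\Theta(n)$ when $m\ge n^{1+\Omega(1)}$ and $S$ is polynomial in $m$. The lower bound is unconditional and holds for randomized algorithms on planar networks. The upper bound counts rounds only and does not give a polynomial-time algorithm.

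*Keywords*: Generalized flow, minimum-cost flow, lower bounds, algebraic complexity.

## 1 Introduction

Suppose that a currency trader has a list of offers, each with an exchange rate and a limit, and wants to know whether a certain profit can be made. She owns an excellent minimum-cost flow program, but the program assumes that flow is conserved along arcs. She can rescale the limits, turn the rates into costs by taking logarithms, run the program, and use its answer to prepare another run. How many times does she have to go back to the program?

The trader's task is the *generalized circulation problem*, and her strategy is that of Algorithm MCF of Goldberg, Plotkin and Tardos [GPT88]. That algorithm makes $O(n^2\log B)$ calls to a minimum-cost flow subroutine, where $B$ is the largest integer in the input. Its authors stress the resemblance between gains and costs. They also point to a difference: gains belong to the constraint matrix, and costs to the objective. In this paper we measure what this difference costs in adaptive calls.

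The problem is now known to be solvable in strongly polynomial time [Vég17, OV20], even with costs [DKNOV24]. On dense lossy networks, highly accurate solutions can be found in nearly linear time [JKLS25]. These results leave open whether a few well-chosen ordinary flow problems determine the exact optimum.

The closest earlier lower bound is due to Mulmuley [Mul99]; see also [PS18]. He showed that minimum-cost flow needs $\Omega(\sqrt n)$ time on a parallel machine without bit operations. His proof uses the exponentially many breakpoints of parametric flow problems [Zad73, Car83], which occur in networks with gains as well [Ruh88]. Counting breakpoints cannot separate the two problems, because one call to the subroutine already distinguishes exponentially many cases. We know of no earlier lower bound that separates them in this sense.

We work in an algebraic model with a size parameter $S$. A round forms at most $S$ rational functions of the input. Their degree in the capacities and the target is at most $S$, and their degree in the gains is unrestricted. The round then performs any finite number of linear tests on these numbers and their logarithms. This suffices to solve minimum-cost flow problems, all the combinatorial linear programs of Tardos [Tar86], and even traveling salesman problems. An iteration of Algorithm MCF takes two rounds with $S=O(m)$.

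We prove that for $m\ge6n$ and $S\ge m$, every algorithm in this model needs

$$\Omega\left(\frac{n\log(m/n)}{\log S}\right)$$

rounds, even if it is randomized (Theorem 4.3). The hard networks are planar and have parallel arcs. On simple planar graphs the bound is $\Omega(n/\log S)$. For deterministic algorithms whose degrees and constants are polynomially bounded, the hard instances have polynomially many bits (Theorem 4.5). Without any assumption on degrees, we obtain an $\Omega(\sqrt n)$ time bound for an arithmetic parallel machine of polynomial size that solves minimum-cost flow problems in unit time, when $m\ge n^{1+\Omega(1)}$ (Corollary 4.4).

For $S\ge(2m)^4$ we also give an algorithm that meets the bound on rounds up to a constant factor (Theorem 5.5). Like Algorithm MCF, it solves the restricted problem of [GPT88], to which the hard instances belong.

These results concern adaptivity in exact computation. They give no lower bound on sequential running time or on approximation. The hard instances have more bits than the subroutines have arguments. Some such restriction is to be expected, since maximum flow is P-complete [GSS82], and a sufficiently large call with access to the input bits can simulate any polynomial-time algorithm.

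The lower bound rests on the following contrast. The breakpoints of an ordinary flow problem are linear combinations of a few numbers. The breakpoints of a generalized problem involve exponentially many different products of gains. A space of polynomials of small dimension has few leading monomials, and we deduce that one round misses almost all of these breakpoints. We then hide a much smaller problem of the same kind behind each breakpoint.

Section 2 defines the problem and the model. Section 3 constructs the hard instances, and Section 4 proves the lower bound. Section 5 presents the algorithm, and Section 6 lists some open questions.

## 2 Definitions and Background

### 2.1 Generalized Circulations

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ arcs and a *source* $s$. Parallel arcs are allowed. Each arc $e$ has a real *capacity* $u(e)>0$ and a real *gain* $\gamma(e)>0$. A *pseudoflow* is a function $g$ with $0\le g\le u$, and its *excess* at a node $v$ is

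$$Ex_g(v)=\sum_{e\text{ enters }v}\gamma(e)g(e)-\sum_{e\text{ leaves }v}g(e).$$

An arc $e=(v,w)$ gives the *residual arc* $(v,w)$ if $g(e)<u(e)$, and the residual arc $(w,v)$ if $g(e)>0$. A *generalized circulation* is a pseudoflow with zero excess outside $s$, and its *value* is $Ex_g(s)$. Given a real *target* $\theta$, we have to decide whether the maximum value is at least $\theta$.

A cycle is *flow-generating* if the product of its gains exceeds 1. An instance is *restricted* if $G$ is strongly connected and all flow-generating cycles contain $s$. All instances in this paper are restricted.

A *price function* is a map $p:V\to\mathbf R$ with $p(s)=1$. An arc $e=(v,w)$ is *profitable*, *tight* or *unprofitable* according as $\gamma(e)p(w)$ is greater than, equal to or less than $p(v)$. A pseudoflow *fits* $p$ if it saturates the profitable arcs and vanishes on the unprofitable ones. Put

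$$\Phi(p)=\sum_{e=(v,w)}u(e)\max\{0,\gamma(e)p(w)-p(v)\}=\max_g\sum_v p(v)Ex_g(v). \tag{1}$$

The maximum is over all pseudoflows, and it is attained exactly by those that fit $p$. We use linear programming duality in the following form (compare [GPT88, Theorem 2.5]).

**Theorem 2.1** *The maximum value of a generalized circulation equals the minimum of $\Phi$ over price functions. A generalized circulation $g$ and a price function $p$ are both optimal if and only if $g$ fits $p$.*

### 2.2 The Model

The graph is fixed, and the input is $(\gamma,u,\theta)$. A *quantity of degree $d$* is a quotient of two polynomials of degree at most $d$ in $(u,\theta)$. The coefficients of these polynomials are finite real linear combinations of monomials in the gains, with arbitrary rational exponents.

**Definition:** A *round of size $S$* consists of at most $S$ quantities $f_i$ of degree $S$, together with a finite list of *tests*

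$$\phi=\alpha_0+\sum_i\alpha_if_i+\sum_i\beta_i\ln|f_i|,$$

where the $\alpha_i$ and $\beta_i$ are real constants. Its *outcome* is the list of the signs of the tests. A test that divides by zero or takes the logarithm of zero returns "undefined".

An *algorithm of size $S$* is a finite tree. Its internal nodes are rounds of size $S$, its branches are outcomes, and its leaves are answers. The number of rounds is the depth of the tree. A *randomized* algorithm is a probability distribution over finitely many such trees.

Call a subroutine *linear* if it takes a bounded number of steps, each of which forms an affine combination of available numbers with constant coefficients or branches on a sign. Any number of calls to linear subroutines, with arguments among the $f_i$ and $\ln|f_i|$, can be made in one round: we list every test that any of their executions could perform. The outputs are then known affine combinations of the arguments.

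For example, consider a linear program with a constant matrix, whose right-hand side and objective are arguments. Enumerating the bases is a linear subroutine that finds optimal primal and dual solutions. This covers shortest paths, maximum flows and minimum-cost flows. The matrix may depend on earlier outcomes, and so may the choice of quantities.

An iteration of Algorithm MCF uses one round to find the residual graph and the canonical labels, which are monomials in the gains. It uses a second round for a minimum-cost flow with relabeled capacities and logarithmic costs. Its flow values are always linear in the capacities, so its size is $O(m)$.

*Remark*: An algorithm that outputs the optimal value as a quantity of degree less than $S$ can compare it with $\theta$ in one more round. Lower bounds for the decision problem therefore apply to optimization as well.

## 3 The Hard Instances

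### 3.1 A Layered Network

Fix integers $L\ge1$ and $q\ge2$. The graph $G_{L,q}$ consists of nested bridges, as in Zadeh's examples [Zad73]. Its nodes are $v_0,\dots,v_L$ and $w_0,\dots,w_L$, and its source is $w_0$. For $1\le i\le L$, *layer* $i$ consists of the following arcs, where $0\le j\le2q$.

| Arc | $j$ even | $j$ odd | Gain | Capacity |
|---|---|---|---|---|
| $e_{i,j}$ | $(v_{i-1},v_i)$ | $(v_{i-1},w_i)$ | $1/a_{i,j}$ | $a_{i,j}U_i$ |
| $e'_{i,j}$ | $(w_i,w_{i-1})$ | $(v_i,w_{i-1})$ | $b_{i,j}$ | $U_i$ |

There is also a *budget arc* $(w_0,v_0)$ of gain 2. Thus $n=2L+2$ and $m=(4q+2)L+1$.

The graph is strongly connected, and deleting the budget arc makes it acyclic. Hence every instance on it is restricted. It is planar, since each layer is a 4-cycle with multiple edges that can be drawn inside the preceding one.

Let $z=(a,b)$ be the vector of all the $a_{i,j}$ and $b_{i,j}$, and put $\delta_i=(40q)^{-i}$. We call $z$ *admissible* if, for all $i$ and $j$, both $\ln a_{i,j}$ and $-\ln b_{i,j}$ lie strictly between $(2j+1)\delta_i$ and $(2j+2)\delta_i$. The admissible vectors form a nonempty open box, on which $1/2<b_{i,j}<1<a_{i,j}<2$.

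**Lemma 3.1** *Let $z$ be admissible, let all $U_i$ be positive, and let $U_{i+1}\le U_i/(6q)$ for $1\le i<L$. Given $\sigma\in\{0,2,\dots,2q\}^L$ with $\sigma_1>0$, define $x_L=y_L=0$ and*

$$x_{i-1}=U_i\sum_{j<\sigma_i}a_{i,j}+a_{i,\sigma_i}x_i,\qquad y_{i-1}=U_i\sum_{j<\sigma_i}b_{i,j}+b_{i,\sigma_i}y_i. \tag{2}$$

*If the budget arc has capacity $x_0/2$, then the optimal value is $y_0-x_0/2$.*

*Proof*: Since $2(2q+1)\le6q$, downward induction gives $0\le x_i,y_i\le U_i$ for $i\ge1$. Saturate the budget arc and all arcs $e_{i,j}$, $e'_{i,j}$ with $j<\sigma_i$. Put $g(e_{i,\sigma_i})=a_{i,\sigma_i}x_i$ and $g(e'_{i,\sigma_i})=y_i$, and leave the other arcs empty.

By (2), layer $i$ takes $x_{i-1}$ units from $v_{i-1}$ and delivers $y_{i-1}$ units to $w_{i-1}$. There are as many even as odd indices below $\sigma_i$, so the saturated arcs of layer $i$ cancel each other at $v_i$ and at $w_i$. The layer therefore delivers a net amount $x_i$ to $v_i$ and takes a net amount $y_i$ from $w_i$. It follows that $g$ is a generalized circulation of value $y_0-x_0/2$.

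Define prices by

$$p(w_0)=1,\quad p(w_i)=b_{i,\sigma_i}p(w_{i-1}),\quad p(v_L)=p(w_L),\quad p(v_{i-1})=p(v_i)/a_{i,\sigma_i}.$$

The ratio $\rho_i=p(w_i)/p(v_i)=\prod_{l>i}a_{l,\sigma_l}/b_{l,\sigma_l}$ satisfies

$$0\le\ln\rho_i\le(8q+4)\sum_{l>i}\delta_l<\delta_i/3.$$

For an arc $e=(v,w)$, consider the relabeled gain $\gamma(e)p(w)/p(v)$. It equals $a_{i,\sigma_i}/a_{i,j}$ on $e_{i,j}$ and $b_{i,j}/b_{i,\sigma_i}$ on $e'_{i,j}$, with an additional factor $\rho_i$ if $j$ is odd. Consecutive parameters of layer $i$ differ by a factor greater than $e^{\delta_i}$. Hence these arcs are profitable for $j<\sigma_i$, tight for $j=\sigma_i$, and unprofitable for $j>\sigma_i$. The budget arc is profitable because $\rho_0<2$. Thus $g$ fits $p$, and Theorem 2.1 applies. ∎

### 3.2 Separating the Scales

Fix $S\ge m$ and put

$$\kappa=\left\lceil\frac{20\log(4S)}{\log q}\right\rceil,\qquad k=2\kappa+1,\qquad r=\lfloor L/k\rfloor.$$

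Assume that $r\ge1$, and divide the first $rk$ layers into $r$ consecutive *blocks* of $k$ layers. For a parameter $0<\epsilon\le1$, set

$$U_i=(6q)^{-i}\epsilon^{\lfloor(i-1)/k\rfloor}.$$

We choose $\sigma_i\in\{2,4,\dots,2q\}$ in the blocks and $\sigma_i=0$ for $i>rk$. The restriction of $\sigma$ to block $t$ is its *word* $\tau^t$. For a word $\tau$ of a given block, define

$$P_\tau(a)=\sum_i(6q)^{-i}\Big(\prod_{l<i}a_{l,\tau_l}\Big)\sum_{j<\tau_i}a_{i,j},\qquad M_\tau(a)=\prod_ia_{i,\tau_i},$$

where $i$ and $l$ range over the layers of that block. The polynomials $P_\tau(b)$ and $M_\tau(b)$ are obtained by replacing $a$ with $b$.

Starting from $\xi_r=0$ and $\eta_r=\pm1$, let

$$\xi_{t-1}=P_{\tau^t}(a)+\epsilon M_{\tau^t}(a)\,\xi_t,\qquad \eta_{t-1}=P_{\tau^t}(b)+\epsilon M_{\tau^t}(b)\,\eta_t. \tag{3}$$

The instance $I^\pm(z,\epsilon,\sigma)$ has budget capacity $\xi_0/2$ and target $\theta=\eta_0-\xi_0/2$.

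Comparing (3) with (2), we get $\xi_0=x_0$ and $\eta_0=y_0\pm\epsilon^r\prod_tM_{\tau^t}(b)$. Lemma 3.1 now yields the following.

**Corollary 3.2** *For admissible $z$, the answer is "yes" on $I^-(z,\epsilon,\sigma)$ and "no" on $I^+(z,\epsilon,\sigma)$.*

## 4 The Lower Bound

We show that a round reveals essentially one word. We first prove that a typical word satisfies no polynomial relation from a small space, and then apply this to all tests of a round at once.

### 4.1 Polynomial Relations

Let $\mathcal R$ be the ring of finite real linear combinations of monomials in $z$ with rational exponents. It is closed under differentiation. A nonzero element vanishes only on a set of measure zero in the positive orthant.

Order the monomials by total degree and then lexicographically, with $a_{i,0}$ above $a_{i,j}$ and $b_{i,0}$ above $b_{i,j}$ for $j>0$. Write $\mathrm{lm}(F)$ for the leading monomial of a nonzero $F\in\mathcal R$. Leading monomials are multiplicative. By Gaussian elimination, the nonzero members of a real subspace of dimension $D$ have exactly $D$ distinct leading monomials.

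Fix a block. Let $a_*$ and $b_*$ be the variables $a_{i,0}$ and $b_{i,0}$ of its layer number $\kappa+1$. Put $P'_\tau(a)=\partial P_\tau(a)/\partial a_*$ and $P'_\tau(b)=\partial P_\tau(b)/\partial b_*$.

**Lemma 4.1** *Let $K\subseteq\mathcal R$ be a real subspace of dimension $D$. Call a word $\tau$ bad if some nonzero polynomial $H$ in four variables, of degree at most $d$ and with coefficients in $K$, satisfies*

$$H\big(P_\tau(a),P_\tau(b),P'_\tau(a),P'_\tau(b)\big)=0\quad\text{in }\mathcal R. \tag{4}$$

*The fraction of bad words is at most $D^2(2d+1)^4q^{-\kappa}$.*

*Proof*: Let $A_\tau$ be the product of the $a_{i,\tau_i}$ over the first $\kappa$ layers of the block, and let $B_\tau$ be the product over the next $\kappa$ layers. Let $a_\dagger$ be the variable $a_{i,0}$ of the last layer. All entries of $\tau$ are positive, so

$$\mathrm{lm}(P_\tau(a))=A_\tau B_\tau a_\dagger,\qquad \mathrm{lm}(P'_\tau(a))=A_\tau.$$

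The same holds for $b$.

If (4) holds, then two distinct terms of $H$ have the same leading monomial after the substitution. Therefore

$$\mathrm{lm}(P_\tau(a))^{d_1}\,\mathrm{lm}(P'_\tau(a))^{d_2}\,\mathrm{lm}(P_\tau(b))^{d_3}\,\mathrm{lm}(P'_\tau(b))^{d_4}=\mu/\mu',$$

where $(d_1,\dots,d_4)$ is a nonzero integer vector in $[-d,d]^4$, and $\mu,\mu'$ are leading monomials of members of $K$. There are at most $D^2(2d+1)^4$ such equations.

Fix one of them, and assume by symmetry that $(d_1,d_2)\ne(0,0)$. The part of its left side that involves $a$ is $A_\tau^{d_1+d_2}B_\tau^{d_1}a_\dagger^{d_1}$. The equation thus determines $B_\tau$ if $d_1\ne0$, and $A_\tau$ otherwise. In both cases it determines $\kappa$ entries of $\tau$. ∎

### 4.2 Analysis of a Single Round

Suppose that $\tau^1,\dots,\tau^{t-1}$ are fixed, and regard $X=\xi_{t-1}$ and $Y=\eta_{t-1}$ as variables. By (3), the capacities and the target belong to $\mathcal R[\epsilon,X,Y]$ and have degree at most 1 in $(X,Y)$. Every gain is a constant or a monomial in $z$. After this substitution, any round of size $S$ satisfies the hypothesis of the next lemma.

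**Lemma 4.2** *Fix a block. Consider a round with at most $S$ quantities, each a quotient of polynomials in $\mathcal R[\epsilon,X,Y]$ of degree at most $S$ in $(X,Y)$. All but a fraction $(4S)^{-2}$ of the words $\tau$ have the following property. For almost every positive $z$, the round has the same outcome at all points $(\epsilon,X,Y)$ with $\epsilon>0$ that are sufficiently close to*

$$\zeta=(0,P_\tau(a),P_\tau(b)).$$

*Proof*: Tests that use an everywhere undefined term have a constant outcome, and we ignore them. Let $\mathcal V$ be the real span of 1 and of those $f_i$ and $\ln|f_i|$ that are defined somewhere.

For a nonzero $F\in\mathcal R[\epsilon,X,Y]$, let $\operatorname{ord}F$ be the lowest power of $\epsilon$ that occurs in $F$, and let $\overline F\in\mathcal R[X,Y]$ be its coefficient. If $F$ ranges over a real space of dimension $D$, then the $\overline F$ span a space of dimension at most $D$. Indeed, the coefficient of $\epsilon^j$ is a linear map on the members divisible by $\epsilon^j$. Its kernel consists of the members divisible by $\epsilon^{j+1}$, so the ranks of these maps add up to $D$.

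Let $Q$ be the product of the squares of all nonzero numerators and denominators of the round. For $\phi\in\mathcal V$ and $\nu\in\{\epsilon,X,Y,a_*,b_*\}$, put

$$\psi_\nu=Q\,\partial\phi/\partial\nu.$$

Both $Q$ and $\psi_\nu$ belong to $\mathcal R[\epsilon,X,Y]$ and have degree at most $4S^2$ in $(X,Y)$. For each $\nu$, the $\psi_\nu$ form a space of dimension at most $2S$. Hence $\overline Q$ and all the $\overline{\psi_\nu}$ span a space of dimension at most $10S+1$.

Let $K\subseteq\mathcal R$ be spanned by the coefficients of these polynomials in $X$ and $Y$. Then

$$\dim K\le(10S+1)(4S^2+1)^2\le275S^5.$$

Apply Lemma 4.1 with $d=4S^2+1$. The fraction of bad words is at most

$$(275S^5)^2(9S^2)^4q^{-\kappa}\le(4S)^{18}q^{-\kappa}\le(4S)^{-2}.$$

Fix a word $\tau$ that is not bad, and a test $\phi$. There are finitely many tests, so it suffices to show that $\phi$ has constant sign near $\zeta$ for almost every $z$. Here and below, "near $\zeta$" refers to points with $\epsilon>0$.

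Since $\tau$ is not bad, $\overline Q$ is nonzero at $(P_\tau(a),P_\tau(b))$ for almost every $z$. The same holds for $\overline{\psi_\epsilon}$, unless $\psi_\epsilon=0$. We consider only such $z$. Then $\phi$ is defined near $\zeta$. Put $\omega=\operatorname{ord}\psi_\epsilon-\operatorname{ord}Q$, with $\omega=\infty$ if $\psi_\epsilon=0$. Either $\partial\phi/\partial\epsilon$ vanishes identically, or

$$\partial\phi/\partial\epsilon=\epsilon^{\omega}\big(\overline{\psi_\epsilon}/\overline Q+O(\epsilon)\big) \tag{5}$$

uniformly near $\zeta$. In both cases this derivative has constant sign near $\zeta$.

If $\omega<0$, then integrating (5) shows that $\phi$ tends to $+\infty$ or to $-\infty$ at $\zeta$, and we are done.

Assume that $\omega\ge0$. At every $(z,X,Y)$ with $\overline Q\ne0$, the function $\psi_\epsilon/Q$ extends analytically across $\epsilon=0$. By integration, so does $\phi$. Let $\phi_0(z,X,Y)$ be the value of this extension at $\epsilon=0$.

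For $\nu\ne\epsilon$, the derivative $\partial\phi_0/\partial\nu$ is the limit of $\psi_\nu/Q$ as $\epsilon\to0$. This limit is finite, so

$$H_\nu:=\overline Q\,\partial\phi_0/\partial\nu$$

is either the zero polynomial or $\overline{\psi_\nu}$. In particular, its coefficients lie in $K$. Put $\chi(z)=\phi_0(z,P_\tau(a),P_\tau(b))$. Whenever $\chi(z)\ne0$, continuity shows that $\phi$ has constant sign near $\zeta$. We distinguish two cases.

*Case 1: $H_X\ne0$ or $H_Y\ne0$.* By symmetry, let $H_X\ne0$. The chain rule gives

$$\overline Q\,\frac{\partial\chi}{\partial a_*}=H_{a_*}+P'_\tau(a)\,H_X,$$

where all polynomials are evaluated at $(P_\tau(a),P_\tau(b))$. The right side is the value of the nonzero polynomial $H_{a_*}(X,Y)+Z\,H_X(X,Y)$ at $Z=P'_\tau(a)$. This polynomial has degree at most $d$ and coefficients in $K$. Since $\tau$ is not bad, its value is a nonzero element of $\mathcal R$. Thus $\chi$ has a nonzero gradient almost everywhere, and so $\chi(z)\ne0$ for almost every $z$.

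*Case 2: $H_X=H_Y=0$.* For fixed $z$, the function $\phi_0$ is locally constant in $(X,Y)$. If $\chi(z)=0$, then near $\zeta$ the function $\phi$ is the integral of $\partial\phi/\partial\epsilon$ from $0$ to $\epsilon$. It therefore has the constant sign of that derivative. ∎

We call a word *good* for a round if it is not bad for the space $K$ of this proof.

### 4.3 Bounding the Number of Rounds

**Theorem 4.3** *Let $L\ge1$ and $q\ge2$, and let $S$ be at least the number of arcs of $G_{L,q}$. Every randomized algorithm of size $S$ for $G_{L,q}$ with fewer than*

$$\frac{L\log q}{43\log(4S)}$$

*rounds errs on some instance with probability at least $1/2-1/S$.*

*Proof*: Since $q\le S$, we have $k\le43\log(4S)/\log q$. Hence the algorithm has at most $r$ rounds. If $r=0$, it answers without looking at the input, and the claim is clear. Let $r\ge1$.

Apply Lemma 4.2 to every round of every tree of the algorithm. For a round at depth $t-1$, use block $t$ and all choices of $\tau^1,\dots,\tau^{t-1}$. This gives finitely many exceptional sets of measure zero. Fix an admissible $z$ outside all of them.

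Fix one tree, and choose the words independently and uniformly. Suppose inductively that $\tau^1,\dots,\tau^{t-1}$ determine a node at depth $t-1$ with the following property: whatever the later words are, both $I^+$ and $I^-$ reach this node for all sufficiently small $\epsilon$. This holds for the root when $t=1$.

If the node is not a leaf, then $\tau^t$ is good for it with probability at least $1-(4S)^{-2}$. By (3), the point $(\epsilon,\xi_{t-1},\eta_{t-1})$ tends to $(0,P_{\tau^t}(a),P_{\tau^t}(b))$ as $\epsilon\to0$, regardless of the later words and of the sign. For good $\tau^t$, Lemma 4.2 shows that the next node depends only on $\tau^1,\dots,\tau^t$ once $\epsilon$ is small. This continues the induction.

There are finitely many trees and choices of $\sigma$, so one positive $\epsilon$ serves for all of them. In each tree, $I^+$ and $I^-$ reach the same leaf with probability at least $1-r(4S)^{-2}\ge1-1/S$. By Corollary 3.2, one of the two answers is then wrong. Averaging over $\sigma$, the sign and the trees proves the theorem. ∎

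For $n\ge4$ and $m\ge6n$, take $L=\lfloor n/2\rfloor-1$ and $q=\lfloor m/(3n)\rfloor$. The graph $G_{L,q}$ has at most $n$ nodes and at most $m$ arcs, and the bound becomes $\Omega(n\log(m/n)/\log S)$.

*Remark*: Subdivide every arc of $G_{L,2}$, and give its second half gain 1 and capacity 2. These capacities are never binding in the hard instances. Thus $\Omega(n/\log S)$ rounds are needed on simple planar graphs.

The bound on degrees can be replaced by a bound on arithmetic. Consider a machine with $J\ge2m+1$ real registers, which initially hold the input and zeros. In one step it runs an arbitrary linear subroutine on the registers and the logarithms of their absolute values. Depending on the outcomes so far, it then replaces each register by an affine combination of registers, or by a product of at most $J$ registers and reciprocals of registers.

**Corollary 4.4** *For $n\ge4$ and $m\ge6n$, such a machine needs $\Omega\big(\sqrt{n\log(m/n)/\log J}\,\big)$ steps on some graph with at most $n$ nodes and $m$ arcs.*

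*Proof*: A step multiplies degrees by at most $J$. A machine that takes $t$ steps is therefore an algorithm of size $J^t$ with $t$ rounds. Theorem 4.3 gives $t=\Omega(n\log(m/n)/(t\log J))$. ∎

### 4.4 The Size of the Numbers

A deterministic algorithm of size $S$ has *height* $N\ge S$ if it satisfies two conditions.

1. All numerators and denominators are ordinary polynomials in $(\gamma,u,\theta)$ of total degree at most $N$, with integer coefficients of at most $N$ bits.
2. Every test has integer coefficients of absolute value at most $N$, and contains either no logarithms or only logarithms.

For minimum-cost flows, tests with coefficients $0,\pm1$ suffice, since they decide whether a spanning tree solution is feasible and optimal.

**Theorem 4.5** *If the algorithm in Theorem 4.3 is deterministic and has height $N$, then it errs on an instance whose numbers are ratios of integers with $N^{O(1)}$ bits.*

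*Proof*: We may assume that $r\ge1$ and that every node of the tree is reached by some input. The outcome of a round is determined by the numerators and denominators that vanish, and by the positions of $(f_i)$ and $(\ln|f_i|)$ in arrangements of at most $(2N+1)^{S+1}$ hyperplanes in dimension at most $S$. A round thus has $2^{N^{O(1)}}$ possible outcomes. The same bound holds for the numbers of nodes, of distinct tests, and of choices of $\sigma$.

The proof of Lemma 4.2 excludes the zeros of $\overline Q$ and $\overline{\psi_\epsilon}$ at $(P_\tau(a),P_\tau(b))$ and, in Case 1, the zeros of $\chi$. The first two are nonzero Laurent polynomials in $z$ of degree $N^{O(1)}$. By condition 2, either $\phi$ or $e^{2\phi}$ is a rational function of degree $N^{O(1)}$. In Case 1, therefore, $\chi$ or $e^{2\chi}-1$ is a nonzero rational function of degree $N^{O(1)}$.

All excluded $z$ are consequently zeros of one nonzero polynomial of degree $2^{N^{O(1)}}$. The admissible box has sides of length at least $2^{-N^{O(1)}}$. It contains a grid of rational points with $N^{O(1)}$ bits that has more values in each coordinate than this degree. Some grid point $z$ is not excluded.

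Choose $\sigma$ so that $I^+$ and $I^-$ reach the same leaf for all small $\epsilon$. With $z$ and $\sigma$ fixed, the outcome of each test is determined by the signs of polynomials in $\epsilon$. Their degrees and the bit lengths of their rational coefficients are $N^{O(1)}$. By Cauchy's root bound, these signs are constant on $(0,2^{-N^c}]$ for an absolute constant $c$. Take $\epsilon=2^{-N^c}$. ∎

## 5 The Probing Algorithm

The algorithm of this section keeps a list of candidates for the optimal prices. An ordinary flow computation at a trial price function either solves the instance or shows in which direction the largest error lies. A suitable set of simultaneous trials eliminates all but a polynomially small fraction of the list.

### 5.1 Candidate Prices

Replacing negative prices by zero does not increase $\Phi$. Let $p^*$ be a nonnegative optimal price function whose sum of prices is as small as possible.

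**Lemma 5.1** *The function $p^*$ is positive, and its tight arcs contain a spanning tree of the underlying undirected graph.*

*Proof*: Suppose that the set $Z$ of nodes with price zero is nonempty. It does not contain $s$, so it spans no flow-generating cycle. For $v\in Z$, let $h(v)\ge1$ be the largest gain of a path inside $Z$ that starts at $v$. Raise the prices in $Z$ by a small multiple of $h$. Arcs inside $Z$ and arcs entering $Z$ still contribute zero to (1). The contribution of each arc leaving $Z$ decreases, and such an arc exists by strong connectivity. This contradicts optimality.

Now suppose that a component $Z$ of the tight arcs does not contain $s$. Multiply the prices in $Z$ by a factor close to 1. Then $\Phi$ is an affine function of the factor, and it is constant by optimality. A factor below 1 contradicts the choice of $p^*$. ∎

Each spanning tree determines a unique price function for which its arcs are tight. We call the vector of its logarithms, indexed by $V-s$, the *candidate* of the tree. Its entries are signed sums of the numbers $\ln\gamma(e)$. By Lemma 5.1, $\ln p^*$ is a candidate. Below, $\|\cdot\|$ is the maximum norm.

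### 5.2 Probes

To *probe* a positive price function $p$, we find a pseudoflow $g$ that fits $p$ and minimizes $\sum_{v\ne s}p(v)|Ex_g(v)|$. Only the flow on tight arcs is free. These arcs have unit gain when flow at $v$ is measured in units of $1/p(v)$. Hence a probe is an ordinary minimum-cost flow problem, whose data are linear combinations of the $2m$ numbers $u(e)p(v)$ and $u(e)\gamma(e)p(w)$ for $e=(v,w)$.

If the minimum is zero, the probe *succeeds*, and $g$ is optimal by Theorem 2.1. Otherwise, call a node other than $s$ *deficient* if its excess is negative. The probe returns the set $A$ of nodes from which a deficient node can be reached along tight residual arcs. By the choice of $g$, the set $A$ contains neither $s$ nor a node with positive excess.

The next lemma is an analogue of a familiar property of steepest descent for convex tension problems [KS09].

**Lemma 5.2** *Suppose that the probe of $p$ does not succeed, and let $\pi=\ln p$. Then the candidate $c=\ln p^*$ satisfies, for every $v\ne s$,*

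$$c_v-\pi_v=\|c-\pi\|\ \Longrightarrow\ v\in A,\qquad \pi_v-c_v=\|c-\pi\|\ \Longrightarrow\ v\notin A. \tag{6}$$

*Proof*: An optimal circulation fits $p^*$, so $p\ne p^*$. Put $\lambda(v)=p^*(v)/p(v)$, and let $g'$ be any pseudoflow that fits $p^*$. We say that there is a *move* from $v$ to $w$ on $e$ if $e=(v,w)$ and $g'(e)>g(e)$, or if $e=(w,v)$ and $g'(e)<g(e)$. A move lowers the excess at $v$, raises the excess at $w$, and uses a residual arc of $g$.

For a move of the first kind, $\gamma(e)p^*(w)\ge p^*(v)$ and $\gamma(e)p(w)\le p(v)$. For the second kind, $\gamma(e)p^*(v)\le p^*(w)$ and $\gamma(e)p(v)\ge p(w)$. In both cases $\lambda(w)\ge\lambda(v)$, with equality only if $e$ is tight for $p$. In particular, if $\lambda$ is constant on a set $Z$, then moves inside $Z$ contribute nothing to

$$\Delta(Z)=\sum_{v\in Z}p(v)\big(Ex_{g'}(v)-Ex_g(v)\big).$$

Suppose that the first implication fails. Then $\max\lambda>1$. Let $W$ be the set where the maximum is attained, and put $Z=W\setminus A$. This set is nonempty and contains neither $s$ nor a deficient node. A move leaving $Z$ would end in $W\cap A$ and would use a tight residual arc, contrary to the definition of $A$. Hence $\Delta(Z)\ge0$, and so $\sum_{v\in Z}p(v)Ex_{g'}(v)\ge0$ for every $g'$ that fits $p^*$. By (1), lowering $p^*$ on $Z$ by a small multiple of $p$ does not increase $\Phi$. This contradicts the choice of $p^*$.

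Suppose that the second implication fails. Let $W$ be the set where $\lambda$ is smallest, so that $Z=W\cap A$ is nonempty. Take $g'$ to be an optimal circulation. A move entering $Z$ would start in $W\setminus A$ and would use a tight residual arc, which is impossible. Hence $\Delta(Z)\le0$, with strict inequality if some move leaves $Z$. On the other hand,

$$\Delta(Z)=-\sum_{v\in Z}p(v)Ex_g(v)\ge0.$$

Thus no move leaves $Z$, and $Z$ contains no deficient node.

A tight residual path from $Z$ to a deficient node must then leave $Z$ by an arc $(v,w)$ with $w\in A\setminus W$. Since $\lambda(w)>\lambda(v)$, the underlying arc is profitable for $p^*$ if it points from $v$ to $w$, and unprofitable if it points the other way. In either case there is a move from $v$ to $w$, a contradiction. ∎

### 5.3 Choosing the Probes

A point $\pi$ *splits* an ordered pair $(c,c')$ if, for some coordinate $v$,

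$$c_v-\pi_v=\|c-\pi\|\qquad\text{and}\qquad\pi_v-c'_v=\|c'-\pi\|.$$

We allow $c=c'$. If $\pi$ splits a pair, then at least one of its members violates (6), whatever the set $A$ is.

The next lemma is a version of the balanced point theorem of Chen, Li and Yannakakis [CLY24]. We include a proof by convex minimization, because we need the point to be computed by a linear program.

**Lemma 5.3** *Let $T$ be a nonempty finite family of points in dimension at most $n$, and let $\pi$ minimize $\sum_{c\in T}\|c-\pi\|$. Then $\pi$ splits at least $(|T|/2n)^2$ ordered pairs of $T$. Moreover, for every set $A$, at most half of the members of $T$ satisfy (6).*

*Proof*: Zero is a subgradient of the objective at $\pi$. Hence each $c$ can distribute one unit of weight over the signed coordinates $(v,\pm)$ with $\pm(c_v-\pi_v)=\|c-\pi\|$, in such a way that $(v,+)$ and $(v,-)$ receive equal total weight for every $v$. For some $v$, both totals are at least $|T|/2n$. This proves the first claim.

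A point that satisfies (6) puts all its weight on the $(v,+)$ with $v\in A$ and the $(v,-)$ with $v\notin A$. Together these receive weight $|T|/2$, which proves the second claim. ∎

We now apply the greedy construction of weak nets due to Alon, Bárány, Füredi and Kleitman [ABFK92]. The resulting net has polynomial size because it has to deal only with pairs.

**Lemma 5.4** *For $T$ as above and $0<\delta<1$, there is a set $\Pi$ of at most $4n^2/\delta^2$ points such that every subfamily with at least $\delta|T|$ members contains an ordered pair split by a point of $\Pi$.*

*Proof*: Start with $\Pi$ empty. While some subfamily violates the condition, add its point from Lemma 5.3 to $\Pi$. Each addition splits at least $(\delta|T|/2n)^2$ ordered pairs that were not split before, and there are $|T|^2$ ordered pairs in all. ∎

When $T$ consists of candidates, this construction uses only comparisons and linear programs with constant rational matrices. It is therefore a linear subroutine with arguments $\ln\gamma(e)$. If we choose basic solutions, then every $\pi\in\Pi$ is a rational linear combination of these arguments. The prices $\exp(\pi_v)$ are then monomials in the gains.

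The algorithm starts with the family $T$ of the candidates of all spanning trees, and repeats the phase in Figure 1.

> **Step 1** Construct $\Pi$ for $T$, with $\delta=S^{-1/8}$. For each $\pi\in\Pi$, classify the arcs under the prices $\exp(\pi)$, and find the signed coordinates that attain $\|c-\pi\|$ for each $c\in T$.
>
> **Step 2** Probe $\exp(\pi)$ for all $\pi\in\Pi$. If a probe succeeds, compare the value of its circulation with $\theta$ and halt.
>
> **Step 3** Delete from $T$ every candidate that violates (6) for some $\pi\in\Pi$.

Figure 1: One phase of the probing algorithm.

**Theorem 5.5** *Let $m\ge n$ and $S\ge(2m)^4$. On every graph with at most $n$ nodes and $m$ arcs, the probing algorithm has size $S$ and solves restricted instances in $O(1+n\log(2m/n)/\log S)$ rounds.*

*Proof*: Step 1 is one round with at most $m$ quantities. The probes in Step 2 form one round with at most

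$$2m\cdot4n^2/\delta^2\le(2m)^3S^{1/4}\le S$$

quantities of degree 1. The comparison with $\theta$ takes one final round. Step 3 needs no further tests.

By Lemma 5.2, the candidate $\ln p^*$ is never deleted. The survivors of a phase contain no split pair, so by Lemma 5.4 there are fewer than $\delta|T|$ of them. Initially $|T|\le(em/n)^n$. Hence a probe succeeds within $1+8n\log(em/n)/\log S$ phases. ∎

*Remark*: One can instead probe only the point of Lemma 5.3 in each phase. This variant has size $2m$, halves $T$ in every phase, and makes $O(n\log(2m/n))$ probes in total. Both versions maintain exponentially long lists.

Every algorithm needs at least one round. Theorems 4.3 and 5.5 therefore give the main result.

**Theorem 5.6** *Let $n\ge4$, $m\ge6n$ and $S\ge(2m)^4$. Over graphs with at most $n$ nodes and $m$ arcs, parallel arcs allowed, the worst-case number of rounds that an algorithm of size $S$ needs to decide restricted instances is*

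$$\Theta\left(1+\frac{n\log(m/n)}{\log S}\right).$$

*The same holds for randomized algorithms with error probability at most $1/3$.*

## 6 Conclusions

Relabeling and logarithms turn gains into costs, but in our model they cannot turn an exact generalized circulation problem into a short sequence of ordinary flow problems. When $m\ge n^{1+\Omega(1)}$ and $S$ is polynomial in $m$, no variant of Algorithm MCF within the model can finish in $o(n)$ rounds. Replacing its subroutine by any other linear subroutine does not help. By contrast, if the gains are constants known in advance, then the problem is a linear program with a constant matrix, and one round solves it. The difference in the roles of gains and costs noted in [GPT88] thus accounts for a linear number of rounds.

Several questions remain. The probing algorithm uses fewer flow computations than the $O(n^2\log B)$ bound for Algorithm MCF, but its bookkeeping is exponential. Can $O(n\log(2m/n))$ calls be achieved with polynomial work between them? For $S=O(m)$, and for simple graphs with $S$ polynomial, our bounds differ by a logarithmic factor or its square, depending on the density. Finally, we have not determined the worst-case number of iterations of Algorithm MCF itself.
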